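# Efficient Difference-in-Differences When the Scale of Parallel Trends Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Difference-in-Differences (DiD) and Event Study (ES) designs in which conditional mean outcomes follow parallel trends on an increasing scale that the researcher does not know. The model contains parallel trends in levels, logs, log odds and probits. We show that the overidentifying restrictions of multi-period DiD determine the scale nonparametrically. Two groups and two pre-treatment periods suffice, provided that covariates move baseline levels, group gaps and pre-trends separately over the relevant range of outcomes. Average treatment effects on the treated are then identified in the original units of the outcome. We give a necessary and sufficient condition for their semiparametric efficiency bound to be finite, derive the efficient influence function, and obtain the exact variance cost of not knowing the scale. We construct an estimator that attains the bound. The accompanying confidence set is valid whether or not the scale is identified, and it is asymptotically the efficient interval under our efficiency conditions.

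## 1 Introduction

A Difference-in-Differences (DiD) or Event Study (ES) analysis commits to a scale on which untreated outcomes move in parallel, and this choice can decide the answer. Suppose an employment rate rises from 10% to 20% in the comparison group and from 40% to 55% in the treated group. The effect is $+5$ percentage points if trends are parallel in levels, $-5$ if they are parallel in log odds, and $-25$ if they are parallel in logs. The difficulty has long been recognized (Meyer, 1995; Athey and Imbens, 2006; Kahn-Lang and Lang, 2020; Roth and Sant'Anna, 2023). It raises three questions.

First, can the scale be learned from the data? Finitely many pre-trend comparisons can reject a candidate scale, but they cannot determine an unknown function. Second, if the scale can be learned, are treatment effects still estimable at the parametric rate, and how much precision is lost? Third, how should inference proceed when the data may be too poor to reveal the scale?

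Our starting point is the finding of Chen, Sant'Anna and Xie (2025), henceforth CSX, that multi-period DiD with covariates is nonparametrically overidentified. CSX fix the scale and use the surplus restrictions to reduce variance. We show that the same restrictions can replace the choice of scale. In particular, we (a) identify DiD and ES parameters when trends are parallel on an arbitrary unknown scale, (b) derive their efficient influence function (EIF) and efficiency bound, (c) construct an estimator that attains the bound, and (d) provide a confidence set that remains valid when identification fails. The results allow staggered adoption, heterogeneous effects, heteroskedasticity and serial correlation.

We begin with identification. Each covariate stratum supplies a two-by-two table of pre-treatment means, and the correct scale must make every table additive. When the tables vary in three dimensions, this requirement is a functional equation whose solution is unique up to location and units.

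We then turn to precision. An influence function must give total weight zero to each cohort and each period, so that it is insensitive to cohort and period effects. With an unknown scale it must also give total weight zero to each *level of the mean outcome*. The efficiency bound is finite exactly when square-integrable weights with this property exist, and the EIF uses those with the smallest variance. The bound equals the known-scale bound plus an explicit term.

The paper proceeds as follows. Section 2 presents the model and the identification result. Section 3 derives the efficiency bound. Section 4 develops estimation and inference, and Section 5 concludes. Proofs are in Appendix A.

**Related Literature:** Sant'Anna and Zhao (2020) and CSX derive efficiency bounds under parallel trends in levels. The notion of overidentification in CSX is that of Chen and Santos (2018). Wooldridge (2023) and Fernández-Val et al. (2026) impose parallel trends after a known link function, and a recent preprint (arXiv:2612.25411) considers an unknown transformation within the Box–Cox family. Athey and Imbens (2006) and Thome et al. (2025) allow unknown transformations of the outcome by restricting the distribution of unobservables. We restrict only conditional means. Roth and Sant'Anna (2023) point out that unconditional pre-trends generally fail to single out a transformation of the outcome. Our positive result concerns transformations of the mean and uses a continuum of conditional pre-trends. To our knowledge, neither nonparametric identification nor efficient estimation was previously available for this model.

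Choosing a scale to make a table additive goes back at least to Luce and Tukey (1964) and Kruskal (1965), and the functional equation we meet is a local form of Pexider's equation (Aczél, 1966). Horowitz (2001) and Jacho-Chávez, Lewbel and Linton (2010) identify unknown links when the additive components depend on separate regressors. Here cohort and period are discrete, and both components are unrestricted functions of the same covariates. Our criterion for a finite bound parallels those of Ai and Chen (2012) and Severini and Tripathi (2012) for instrumental variables. The estimator borrows an adversarial criterion from Dikkala et al. (2020) and the idea of debiasing by balancing from Hirshberg and Wager (2021) and Bennett et al. (2022). The additional difficulty is that our unknown function is evaluated at conditional means that must themselves be estimated nonparametrically. The confidence set adapts the projection idea of Chaudhuri and Zivot (2011).

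## 2 Framework, causal parameters, and estimands

We use the short-panel setting of CSX. There are $T$ periods, and treatment is absorbing. The cohort $G$ is the first treated period. It takes values in a set $\mathcal G\subset\{2,\dots,T\}\cup\{\infty\}$ that includes the never-treated cohort $\infty$. Let $G_g=1\{G=g\}$. Potential outcomes $Y_t(g)$ are indexed by the adoption date, the observed outcome is $Y_t=Y_t(G)$, and $X$ is a vector of pre-treatment covariates. Write $Y=(Y_1,\dots,Y_T)^\top$ and

$$p_g=\mathbb E[G_g\mid X],\qquad m_{gt}=\mathbb E[Y_t\mid G=g,X],\qquad \mu_{gt}=\mathbb E[Y_t(\infty)\mid G=g,X].$$

These are functions of $X$, and we usually omit the argument. A *cell* $(g,t)$ is untreated if $t<g$ and treated otherwise.

**Assumption S** (Random sampling). We observe $n$ independent copies of $W=(Y,X,G)$.

**Assumption O** (Overlap). $p_g>0$ almost surely (a.s.) for every $g\in\mathcal G$.

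**Assumption NA** (No anticipation). $m_{gt}=\mu_{gt}$ a.s. for every untreated cell.

The vector $m$ collects $m_{gt}$ over the untreated cells. Scalar functions act on vectors entrywise, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_q$ is the $L^q$ norm, and $\|\cdot\|=\|\cdot\|_2$.

### 2.1 Causal parameters of interest

For a treated cell, the conditional average effect on the treated is $CATT(g,t,X)=m_{gt}-\mu_{gt}$. Given known weights $\omega_{gt}(X)\in[0,1]$, our target is

$$\theta=\frac{\mathbb E\big[\sum_{t\ge g}\omega_{gt}G_g\,(m_{gt}-\mu_{gt})\big]}{\mathbb E[D]},\qquad D=\sum_{t\ge g}\omega_{gt}G_g,\tag{2.1}$$

where $\sum_{t\ge g}$ runs over all treated cells and $\mathbb E[D]>0$.

Selecting one cell gives $ATT(g,t)$, and $\omega_{gt}=1\{t-g=e\}$ gives the event study parameter $ES(e)$. Weights that depend on $X$ give effects for subpopulations. Efficient estimators of averages of the $ES(e)$ follow by linearity.

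### 2.2 Parallel trends and DiD estimands

Let $J$ be a known interval containing all the $\mu_{gt}$. A *link* is a continuous, strictly increasing function on $J$.

**Assumption PT-Link** (Parallel trends on an unknown scale). There are a link $\varphi$ and functions $\alpha_g,\lambda_t$, all unknown, such that for every cell

$$\varphi(\mu_{gt}(X))=\alpha_g(X)+\lambda_t(X)\quad\text{a.s.}$$

The identity link gives Assumption PT-All of CSX. Exponential, logit and probit DiD models are also special cases. So is the model $h(Y_t(\infty))=\alpha_G(X)+\lambda_t(X)+\epsilon_t$, where $h$ is an unknown increasing bijection onto $\mathbb R$ and the conditional law of $\epsilon_t$ does not depend on $(G,X,t)$. In that model $\varphi^{-1}(u)=\mathbb E[h^{-1}(u+\epsilon_t)]$, provided this is finite.

For a function $f$, let $Kf$ be the vector of conditional pre-trend contrasts on the scale $f$:

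$$(Kf)_{gt}=f(m_{gt})-f(m_{g1})-f(m_{\infty t})+f(m_{\infty1}),\qquad 2\le t<g<\infty .$$

Thus $Kf=Af(m)$ for a fixed matrix $A$ of full row rank. For a treated cell, define the vector $b_{gt}$ by $b_{gt}^\top z=z_{g,g-1}+z_{\infty t}-z_{\infty,g-1}$.

**Lemma 2.1** (Observable restrictions). *Let Assumption O hold and let the entries of $m$ lie in $J$. The law of $W$ is compatible with Assumptions NA and PT-Link with link $f$ if and only if, a.s., $Kf=0$ and $b_{gt}^\top f(m)\in f(J)$ for every treated cell. The counterfactual means implied by $f$ are*

$$\mu^f_{gt}=f^{-1}\big(b_{gt}^\top f(m)\big).\tag{2.2}$$

Identification therefore depends on the solutions of the linear equation $Kf=0$. We use the following terms.

- A *block* is a set of four untreated cells formed by two cohorts and two periods.
- A *triple* $M=(M_1,M_2,M_3)$ lists the means $m_{gt}(X)$ of three cells of one block, in any order.
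- A level $y$ is *covered* if it is the first coordinate of an interior point of the support of some triple.
- The *target means* of a treated cell $(g,t)$ are $m_{g,g-1}$, $m_{\infty,g-1}$, $m_{\infty t}$ and $\mu_{gt}$.

Whether a level is covered depends only on the law of the observed data.

**Theorem 2.1** (Identification). *Let Assumptions O, NA and PT-Link hold. Let $I\subset J$ be a nondegenerate interval whose interior points are all covered. Then every link $f$ with $Kf=0$ a.s. is an increasing affine function of $\varphi$ on $I$.*

*Consequently, $CATT(g,t,x)$ is identified for almost every $x$ at which the target means lie in $I$. The parameter $\theta$ is identified if they lie in $I$ whenever $\omega_{gt}>0$.*

*If links are required to be twice continuously differentiable with positive derivative, it suffices that the covered levels be dense in $I$.*

The smallest design with a block has two groups and two pre-treatment periods. Coverage then asks that covariates move the baseline level, the gap between groups and the pre-trend in three separate directions. If the indices happen to be linear in continuous covariates, this means that three coefficient vectors are linearly independent. The condition on the target means says that the scale is used only at levels where it has been learned. It can be checked, because $\mu_{gt}\in I$ is equivalent to $b_{gt}^\top\varphi(m)\in\varphi(I)$.

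**Remark 2.1** (Limits of the result). Take $J=\mathbb R$. In a design without a block, every link onto $\mathbb R$ is compatible with the data. If $m_{g,g-1}$ and $m_{\infty t}$ both exceed $m_{\infty,g-1}$, a strictly convex link gives a strictly smaller counterfactual than the identity. So identification fails without overidentifying restrictions.

Two dimensions of variation are not always enough either. Let $\mathcal G=\{3,\infty\}$, let $X$ be uniform on $[-1,1]^2$, and let

$$(m_{\infty1},m_{\infty2},m_{\infty3},m_{31},m_{32})=(X_1,X_2,0,-X_2,-X_1).$$

Every odd link solves $Kf=0$. The links $y$ and $y+y^3$ give different counterfactuals whenever $X_1,X_2>0$.

**Remark 2.2** (Discrete covariates). Finitely many strata still restrict the scale. Let $f$ be a second compatible link, and suppose $\chi=f\circ\varphi^{-1}$ is smooth. A stratum with baseline index $u$, gap $a\neq0$ and pre-trend $b\ne0$ gives

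$$\int_0^a\!\!\int_0^b\chi''(u+y+z)\,dy\,dz=0 .$$

Hence $\chi''$ vanishes somewhere in the range of that stratum's four indices. From $k$ strata with disjoint ranges we obtain $k$ zeros $u_j$, and the interpolation remainder formula gives $|\chi''(u)|\le\|\chi^{(k+2)}\|_\infty\prod_j|u-u_j|/k!$.

**Remark 2.3** (Distributional effects). Suppose the conditional distribution functions of $Y_t(\infty)$ take values in $(0,1)$ and satisfy $\varphi(F_{gt}(y\mid X))=\alpha_g(y,X)+\lambda_t(y,X)$. This is the model of Fernández-Val et al. (2026) with the link left unknown. Theorem 2.1 applies to the outcome $1\{Y_t\le y\}$, with $y$ drawn independently from a law with positive density and treated as one more covariate. If every level in $(0,1)$ is covered, the whole counterfactual distribution is identified.

## 3 Semiparametric efficiency bound for DiD and ES

We now ask how precisely $\theta$ can be estimated. From here on $J$ is compact, and $H$ is the Sobolev space of functions on $J$ with $s$ square-integrable derivatives. The usual links are infinitely differentiable on compact subintervals of their domains, so we have not tried to minimize $s$.

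**Assumption REG** (Regularity). The integer $s$ is at least 10, $\varphi\in H$, and $\varphi'>0$ on $J$. For some $c\in(0,1)$, $\mathbb E[D]\ge c$ and, a.s.:

(i) $p_g\ge c$ and $\mathbb E[|Y|^4\mid G,X]\le1/c$;

(ii) the eigenvalues of $\Sigma_g=\mathrm{Var}(Y\mid G=g,X)$ are at least $c$;

(iii) every $\mu_{gt}$ is at distance at least $c$ from the endpoints of $J$.

Let $I$ be the smallest closed interval that a.s. contains the means of all cells belonging to a block. The next assumption makes coverage quantitative. It allows the data to thin out near the ends of $I$.

**Assumption VAR** (Variation in levels).

(i) $I$ is nondegenerate, and there are $c>0$ and $\gamma\ge0$ with the following property. For every interior point $y$ of $I$, at distance $\delta$ from the boundary, the law of some triple dominates $c\delta^\gamma$ times Lebesgue measure on a cube of side $c\delta$ whose center has first coordinate $y$.

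(ii) $s\ge\gamma+10$, and the target means lie in $I$ whenever $\omega_{gt}>0$.

**Lemma 3.1** (A rank condition). *Let the support of $X$ be a compact convex set $\mathcal X\subset\mathbb R^d$ on which $X$ has a density bounded away from zero. Let $m$ be continuously differentiable near $\mathcal X$. Suppose each $y\in I$ equals $M_1(x)$ for some triple $M$ and some $x\in\mathcal X$ at which the Jacobian of $M$ has rank three, with $x$ interior to $\mathcal X$ when $y$ is interior to $I$. Then Assumption VAR(i) holds with $\gamma=d-3$.*

To describe the EIF, define for each untreated cell

$$R_{gt}=\frac{G_g(Y_t-m_{gt})}{p_g},\qquad \widetilde R_{gt}=\varphi'(m_{gt})R_{gt}.$$

The pre-trend residuals are $\xi=A\widetilde R$, with conditional covariance $\Omega=\mathbb E[\xi\xi^\top\mid X]$. Let

$$S=\sum_{t\ge g}\omega_{gt}\Big\{G_g(Y_t-\mu_{gt})-\frac{p_g\,b_{gt}^\top\widetilde R}{\varphi'(\mu_{gt})}\Big\}-\theta D,\qquad v_0=-\Omega^{-1}\mathbb E[\xi S\mid X].$$

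When the link is known, $S/\mathbb E[D]$ is the influence function of the conventional estimator, which uses baseline period $g-1$ and the never-treated cohort. The weight $v_0$ gives the best adjustment for pre-trends. Both $\Omega$ and $v_0$ are explicit, since

$$\mathbb E[R_{gt}R_{g't'}\mid X]=1\{g=g'\}\frac{(\Sigma_g)_{tt'}}{p_g},\qquad \mathbb E[R_{gt}G_{g'}Y_{t'}\mid X]=1\{g=g'\}(\Sigma_g)_{tt'}.\tag{3.1}$$

Perturbing the link in a direction $\psi$ changes the weighted counterfactual mean at the rate

$$\ell(\psi)=\mathbb E\Big[\sum_{t\ge g}\omega_{gt}G_g\,\frac{L_{gt}\psi}{\varphi'(\mu_{gt})}\Big],\qquad L_{gt}\psi=b_{gt}^\top\psi(m)-\psi(\mu_{gt}).$$

We call a square-integrable vector function $v(X)$ a *balancing weight* if

$$\mathbb E[v^\top K\psi]=\ell(\psi)\qquad\text{for all }\psi\in H.\tag{3.2}$$

Each side integrates $\psi$ against a signed measure on outcome levels. Condition (3.2) says that the weighted pre-trend contrasts put the same net mass on every level as the target contrast does.

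We compute the bound over submodels with $dP_\varepsilon/dP=1+\varepsilon h+O(\varepsilon^2)$ uniformly, where $h$ is bounded, and with links $\varphi_\varepsilon=\varphi+\varepsilon\psi+o(\varepsilon)$ in $H$.

**Theorem 3.1** (Efficiency bound). *Let Assumptions S, O, NA, PT-Link, REG and VAR hold.*

*(a) If a balancing weight exists, there is a unique one, $v^*$, that minimizes $\mathbb E[(S+v^\top\xi)^2]$. The efficient influence function of $\theta$ is*

$$\mathbb{EIF}=\frac{S+v^{*\top}\xi}{\mathbb E[D]},$$

*and the efficiency bound is*

$$V_{\rm eff}=V_{\rm known}+\frac1{\mathbb E[D]^2}\sup_{\psi\in H:\,K\psi\ne0}\frac{\{\ell(\psi)-\mathbb E[v_0^\top K\psi]\}^2}{\mathbb E[(K\psi)^\top\Omega^{-1}K\psi]}.\tag{3.3}$$

*Here $V_{\rm known}=\mathbb E[(S+v_0^\top\xi)^2]/\mathbb E[D]^2$ is the bound when $\varphi$ is known.*

*(b) If no balancing weight exists, the bound is infinite and there is no regular root-$n$ estimator of $\theta$.*

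*(c) A balancing weight exists if the law of each target mean, restricted to $\{\omega_{gt}>0\}$, has a square-integrable density with compact support in the interior of $I$.*

At the identity link, $V_{\rm known}$ is the bound of CSX. The second term in (3.3) is the cost of not knowing the scale. Its numerator measures the bias that a slightly wrong link induces in the known-link efficient estimator. Its denominator measures how visible that mistake is in the pre-trends. The cost is zero exactly when $v_0$ is already balancing.

For an example, let $T=3$ and $\mathcal G=\{3,\infty\}$, and let $X$ be uniform on $[-4,4]\times[-1,1]^2$. Put $\alpha_\infty=0$, $\alpha_3=X_3$ and $(\lambda_1,\lambda_2,\lambda_3)=(X_1,X_2,X_2+1)$. Then $\varphi(I)=[-5,5]$, and Lemma 3.1 applies with $\gamma=0$. The target indices have bounded densities on $[-2,3]$. The bound is therefore finite for every link and outcome distribution satisfying Assumption REG.

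**Remark 3.1** (More pre-treatment periods). Suppose there are $k$ balancing weights $v_1,\dots,v_k$ for which the vectors $A^\top v_j$ use disjoint sets of cells and satisfy $\|A^\top v_j\|\le C_1$. Suppose also that $\|v^\top\xi\|\le C_2\|A^\top v\|$ for all $v$. The average of the $v_j$ is balancing, so

$$\sqrt{V_{\rm eff}}\le\big(\|S\|+C_1C_2k^{-1/2}\big)\big/\mathbb E[D].$$

With many informative pre-treatment periods, the bound is thus at most slightly above the variance of the conventional estimator that is given the true scale.

## 4 Semiparametric efficient estimation and inference

We now construct an estimator that attains (3.3). Fix $y_0\in J$ and a constant $\Gamma$, and define

$$\Phi=\{f\in H: f(y_0)=0,\ f'(y_0)=1,\ \|f\|_H\le\Gamma,\ f'\ge1/\Gamma\},$$

$$H_0=\{\psi\in H:\psi(y_0)=\psi'(y_0)=0\}.$$

The conditions at $y_0$ only fix location and units. We extend functions in $H$ linearly beyond $J$, so each $f\in\Phi$ is a bijection of $\mathbb R$.

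Split the data into three auxiliary samples of size $n_1=\lceil n/\log n\rceil$ and a main sample of size $n_4=n-3n_1$. Write $\mathbb E_j$ for the average over sample $j$.

**Step 1: nuisance functions.** Estimate $m$, $p_g$ and $\Sigma_g$ on sample 1, and let $\widehat R$ be the plug-in version of $R$. With products of vectors taken entrywise, set

$$\widehat Kf=Af(\widehat m),\qquad Z(f)=A\{f(\widehat m)+f'(\widehat m)\widehat R\},\qquad \widehat\mu^f_{gt}=f^{-1}\big(b_{gt}^\top f(\widehat m)\big),$$

$$N(f)=\sum_{t\ge g}\omega_{gt}\Big\{G_g(Y_t-\widehat\mu_{gt}^f)-\frac{\widehat p_g\,b_{gt}^\top\{f'(\widehat m)\widehat R\}}{f'(\widehat\mu^f_{gt})}\Big\}.$$

The vector $Z(f)$ is a bias-corrected version of $Kf$. It is linear in $f$.

**Step 2: links consistent with the pre-trends.** On sample 2, compute the convex criterion

$$Q(f)=\sup_{\eta\in\Phi-\Phi}\mathbb E_2\big[(\widehat K\eta)^\top Z(f)-\tfrac12|\widehat K\eta|^2\big].$$

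Let $\widehat\Phi=\{f\in\Phi:Q(f)\le\inf_\Phi Q+n^{-3/4}\}$. Select $\widehat\varphi\in\widehat\Phi$ using samples 1 and 2 only, and put $\widehat\mu=\widehat\mu^{\widehat\varphi}$.

**Step 3: balancing weights.** Form $\widehat\Omega$ and $\widehat v_0$ by plugging these estimates into their definitions, using (3.1). Let $\widehat\ell$ be $\ell$ with $(\mathbb E_3,\widehat m,\widehat\mu,\widehat\varphi)$ in place of $(\mathbb E,m,\mu,\varphi)$. Find $\widehat\eta\in H_0$ such that $\widetilde v=\widehat v_0+\widehat\Omega^{-1}\widehat K\widehat\eta$ satisfies

$$\mathbb E_3[\widetilde v^\top Z(\psi)]+n^{-1}\langle\widehat\eta,\psi\rangle_H=\widehat\ell(\psi)\qquad\text{for all }\psi\in H_0.\tag{4.1}$$

This reduces to a finite linear system, because $\widehat\eta$ must be a combination of the representers of finitely many evaluations of $\psi$ and $\psi'$. Set $\widehat\eta=0$ if there is no unique solution. Let $\widehat v(x)$ be the projection of $\widetilde v(x)$ onto the ball of radius $n^{1/3}$.

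**Step 4: estimate and confidence set.** On the main sample, let

$$\widehat\theta(f)=\frac{\mathbb E_4[N(f)+\widehat v^\top Z(f)]}{\mathbb E_4[D]},\qquad \widehat\sigma^2(f)=\frac{\mathbb E_4\big[\{N(f)+\widehat v^\top Z(f)-\widehat\theta(f)D\}^2\big]}{\mathbb E_4[D]^2}.$$

With $z$ the $1-\alpha/2$ standard normal quantile, report

$$\widehat\theta=\widehat\theta(\widehat\varphi),\qquad CS=\bigcup_{f\in\widehat\Phi}\big[\widehat\theta(f)-z\widehat\sigma(f)/\sqrt{n_4},\ \widehat\theta(f)+z\widehat\sigma(f)/\sqrt{n_4}\big].$$

**Assumption FS** (First stage). After normalization, $\varphi\in\Phi$. The estimates satisfy $\widehat m_{gt}\in J$ and $\widehat p_g\in[c,1]$, and $\widehat\Sigma_g$ is symmetric with eigenvalues in $[c,1/c]$. The error $\Delta=|\widehat m-m|+|\widehat p-p|$ satisfies $\|\Delta\|_4=O_p(n^{-\beta})$ for some $\beta>1/4$.

**Theorem 4.1** (Efficient estimation and robust inference). *Let Assumptions S, O, NA, PT-Link, REG and FS hold.*

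*(a) Whether or not $\theta$ is identified, $\liminf_n\mathbb P(\theta\in CS)\ge1-\alpha$. This holds uniformly over any family of distributions on which the assumptions hold uniformly.*

*(b) Suppose also that Assumption VAR holds, $y_0\in I$, a balancing weight exists, and $\|\widehat\Sigma_g-\Sigma_g\|=o_p(1)$ for all $g$. Then*

$$\sqrt n(\widehat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\mathbb{EIF}(W_i)+o_p(1)\ \overset{d}{\to}\ N(0,V_{\rm eff}),$$

*and $\widehat\sigma^2(\widehat\varphi)\to V_{\rm eff}$ in probability. The infimum and supremum of $CS$ are $\widehat\theta\mp z\sqrt{V_{\rm eff}/n}+o_p(n^{-1/2})$.*

Part (a) covers discrete covariates, weak variation and designs without covariates, although the set may then be wide. Part (b) shows that this protection has no first-order cost when the scale can be learned. It requires no smoothness of $v^*$ and no rate for the covariance estimates. The procedure estimates no densities, and the same tuning sequences serve in both parts.

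## 5 Conclusion

The scale of parallel trends is usually treated as an assumption to be defended on outside grounds. With two pre-treatment periods and enough covariate variation, it can be estimated. Treatment effects then remain estimable at the root-$n$ rate under an overlap condition on outcome levels, at the variance cost in (3.3).

The approach assumes that one scale serves all periods, cohorts and covariate strata, and it cannot learn that scale at levels the untreated blocks never reach. Our estimator needs accurate estimates of both the outcome regressions and the propensity scores, and we have not studied its finite-sample behavior. Characterizing identification with one or two continuous covariates is a natural next step.

## Appendix A. Proofs for theoretical results

**Notation:** $C$ and $c$ denote positive constants that may change from line to line. The four cells of a block carry signs $\sigma_j=\pm1$, and its contrast $\sum_{j=1}^4\sigma_jf(M_j)$ is a signed sum of at most four entries of $Kf$. We first record a quantitative form of Pexider's equation.

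**Lemma A.1.** *Let $f_1,\dots,f_4$ be continuous, and let*

$$F(z)=f_1(z_1)+f_2(z_2)+f_3(z_3)+f_4(-z_1-z_2-z_3),\qquad z\in[-2r,2r]^3.$$

*There is an affine function $a$ with $\int_{-r}^r(f_1-a)^2\le Cr^{-2}\int_{[-2r,2r]^3}F^2$, where $C$ is absolute.*

*Proof.* By scaling, take $r=1$. Let $\epsilon^2=\int F^2$. For $z\in[-1,1]^3$ and $|h|\le1$,

$$F(z_1+h,z_2-h,z_3)-F(z)=f_1(z_1+h)-f_1(z_1)+f_2(z_2-h)-f_2(z_2).$$

Averaging over $(z_2,z_3)$ shows that $f_1(\cdot+h)-f_1$ is within $C\epsilon$ of a constant in $L^2[-1,1]$. The constant is a continuous function of $h$.

Let $k$ be a smooth probability density supported in $[-1,1]$, and put $\bar f=\int f_1(\cdot+h)k(h)\,dh$. Integrating the preceding bound against $k$ shows that $\bar f-f_1$ is within $C\epsilon$ of a constant. Integrating it against $-k'$, which has integral zero, shows that $\bar f'$ is within $C\epsilon$ of a constant. Hence $\bar f$, and therefore $f_1$, is within $C\epsilon$ of an affine function. ∎

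**Proof of Lemma 2.1.** Taking double differences in Assumption PT-Link gives necessity and (2.2). Conversely, set $Y_t(G)=Y_t$. Set $Y_t(\infty)=Y_t$ for $t<G$, and for $t\ge G$ let $Y_t(\infty)$ be any variable with conditional mean $\mu^f_{Gt}$. Then Assumption NA holds. Assumption PT-Link holds with $\lambda_t=f(m_{\infty t})$ and $\alpha_g=f(m_{g1})-f(m_{\infty1})$. ∎

**Proof of Theorem 2.1.** Let $\chi=f\circ\varphi^{-1}$, and let $y$ be covered by a triple $M$. Write $M_4$ for the fourth mean of its block and $u_j=\varphi(M_j)$. Since $K\varphi=Kf=0$,

$$\sum_j\sigma_ju_j=0\quad\text{and}\quad\sum_j\sigma_j\chi(u_j)=0\qquad\text{a.s.}$$

Because $\varphi$ is a homeomorphism, the support of $(u_1,u_2,u_3)$ contains an open cube whose center $\bar u$ has $\bar u_1=\varphi(y)$. Define $u_4$ on this cube by the first equation. This linear map is open, so its values lie in the interior of $\varphi(J)$. By continuity, the second equation holds throughout the cube.

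Now put $z_j=\sigma_j(u_j-\bar u_j)$ and $f_j(z)=\sigma_j\chi(\bar u_j+\sigma_jz)$. The function $F$ of Lemma A.1 vanishes, so $\chi$ is affine near $\varphi(y)$. A continuous function that is locally affine on the interior of an interval is affine on that interval. This proves the first claim. In the twice differentiable case, $\chi''$ is continuous and vanishes on a dense subset of $\varphi(I)$, which gives the same conclusion.

If the target means lie in $I$, then $\varphi(\mu_{gt})=b_{gt}^\top\varphi(m)$ implies $f(\mu_{gt})=b_{gt}^\top f(m)$. Thus $\mu_{gt}^f=\mu_{gt}$ for every compatible link. ∎

**Proof of Lemma 3.1.** Near a point $x_0$ of rank three, complete $M$ to a $C^1$ diffeomorphism into $\mathbb R^d$. Take $x$ near $x_0$ and a small $r$ such that the ball of radius $r$ about $x$ lies in $\mathcal X$. The image of this ball contains a $d$-dimensional cube of side $cr$ about the image of $x$. Hence the law of $M$ dominates $cr^{d-3}$ times Lebesgue measure on a cube of side $cr$ centered at $M(x)$. With a fixed $r$, this verifies VAR(i) in a neighborhood of each interior level.

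Now let $M_1(x_0)$ be the upper endpoint of $I$, so that $x_0$ maximizes $M_1$ on $\mathcal X$. Fix an interior point $\bar x$, and let $x_\tau=x_0+\tau(\bar x-x_0)$. By convexity, a ball of radius $c\tau$ about $x_\tau$ lies in $\mathcal X$. The nonzero gradient $\nabla M_1(x_0)$ has nonpositive inner product with $x-x_0$ for all $x$ near $\bar x$, so its inner product with $\bar x-x_0$ is negative. Thus $M_1(x_0)-M_1(x_\tau)$ is of exact order $\tau$, which verifies VAR(i) near this endpoint. The lower endpoint is symmetric, and compactness of $I$ gives uniform constants. ∎

The next lemma turns identification into stability.

**Lemma A.2.** *Let Assumptions NA, PT-Link, REG and VAR hold, and put $\kappa=(2s-5)/(2s+2+\gamma)$, so that $\kappa>2/3$.*

*(a) If $\psi\in H$ and $\psi,\psi'$ vanish at a common point of $I$, then $\|\psi\|_{C^1(I)}\le C\|K\psi\|^\kappa\|\psi\|_H^{1-\kappa}$.*

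*(b) For each compact interval $I_0$ in the interior of $I$, there is a $C$ such that $\inf_{a,b}\|\psi-a-b\varphi\|_{L^2(I_0)}\le C\|K\psi\|$ for all $\psi\in H$.*

*Proof.* Let $\chi=\psi\circ\varphi^{-1}$. By the chain rule, its Sobolev norm is at most $C\|\psi\|_H$. Since $\varphi$ is bi-Lipschitz, VAR(i) also holds for the triples $\varphi(M)$.

Let $u\in\varphi(I)$ be at distance at least $\delta$ from the endpoints. Apply Lemma A.1, as in the proof of Theorem 2.1, to a cube of side proportional to $\delta$ supplied by VAR(i). This gives an affine function $a_u$ with

$$\|\chi-a_u\|_{L^2[u-c\delta,\,u+c\delta]}\le C\delta^{-1-\gamma/2}\|K\psi\|.\tag{A.1}$$

For (b), fix $\delta$ and cover $\varphi(I_0)$ by finitely many such intervals, with consecutive ones overlapping. On the overlaps, (A.1) shows that the coefficients of consecutive affine functions differ by at most $C\|K\psi\|$. A single affine function therefore serves on all of $\varphi(I_0)$.

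For (a), take any $u_0\in\varphi(I)$ and any $\delta$ at most half the length of $\varphi(I)$. Choose $u$ as above with $|u-u_0|\le\delta$. Let $\Pi$ be the Taylor polynomial of $\chi$ at $u_0$ of degree $s-1$. On the interval in (A.1), $\|\chi-\Pi\|_{L^2}\le C\delta^s\|\psi\|_H$. By rescaling and equivalence of norms on polynomials of fixed degree,

$$|\chi''(u_0)|=|(\Pi-a_u)''(u_0)|\le C\delta^{-5/2}\|\Pi-a_u\|_{L^2}\le C\big(\delta^{-(7+\gamma)/2}\|K\psi\|+\delta^{s-5/2}\|\psi\|_H\big).$$

Since $\|K\psi\|\le C\|\psi\|_H$, we may take $\delta=c(\|K\psi\|/\|\psi\|_H)^{2/(2s+2+\gamma)}$, or let $\delta\to0$ if $K\psi=0$. This bounds $\chi''$ on $\varphi(I)$ by $C\|K\psi\|^\kappa\|\psi\|_H^{1-\kappa}$. Integrating from the point where $\chi$ and $\chi'$ vanish proves (a). ∎

**Proof of Theorem 3.1.** Under Assumption REG, the eigenvalues of $\mathbb E[RR^\top\mid X]$ and of $\Omega$ are bounded above and away from zero.

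*Part 1: derivatives.* Along a submodel, the derivative of $m$ is $\mathbb E[Rh\mid X]$. Differentiating $A\varphi_\varepsilon(m_\varepsilon)=0$ gives

$$\mathbb E[\xi h\mid X]+K\psi=0.\tag{A.2}$$

Differentiating (2.2) gives $\dot\mu_{gt}=\{b_{gt}^\top\mathbb E[\widetilde Rh\mid X]+L_{gt}\psi\}/\varphi'(\mu_{gt})$. The parameter solves $\mathbb E[\sum_{t\ge g}\omega_{gt}G_g(Y_t-\mu_{gt})-\theta D]=0$, so

$$\mathbb E[D]\,\dot\theta=\mathbb E[Sh]-\ell(\psi).\tag{A.3}$$

*Part 2: construction of submodels.* We show that every bounded mean-zero $h$ and every $\psi\in H$ satisfying (A.2) arise from a submodel.

Let $R^\circ$ be $R\,1\{|Y|\le C_0\}$ minus its conditional mean given $(G,X)$. For large $C_0$, the fourth-moment bound makes $\mathbb E[RR^{\circ\top}\mid X]=\mathbb E[RR^\top1\{|Y|\le C_0\}\mid X]$ uniformly positive definite. Then $\rho=\mathbb E[RR^{\circ\top}\mid X]^{-1}R^\circ$ is bounded, $\mathbb E[\rho\mid G,X]=0$, and $\mathbb E[R\rho^\top\mid X]$ is the identity matrix.

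Put $\varphi_\varepsilon=\varphi+\varepsilon\psi$ and

$$m_\varepsilon=\varphi_\varepsilon^{-1}\big(\varphi(m)+\varepsilon\psi(m)+\varepsilon\mathbb E[\widetilde Rh\mid X]\big).$$

By (A.2), $A\varphi_\varepsilon(m_\varepsilon)=0$. Also $m_\varepsilon=m+\varepsilon\mathbb E[Rh\mid X]+O(\varepsilon^2)$ uniformly. Under the density $1+\varepsilon h+\tau(X)^\top\rho$, the mean of an untreated cell is

$$m_{gt}+\frac{\varepsilon\mathbb E[R_{gt}h\mid X]+\tau_{gt}}{1+\varepsilon\mathbb E[h\mid G=g,X]}.$$

Some $\tau=O(\varepsilon^2)$ makes these means equal to $m_\varepsilon$. For small $\varepsilon$ the density is positive, and REG(iii) preserves the range condition of Lemma 2.1.

*Part 3: the tangent space.* Let $\mathcal K$ be the closure of $K(H)$ in $L^2$. We claim that the closure of the set of scores is

$$\mathcal T=\{h\in L^2:\ \mathbb E[h]=0,\ \mathbb E[\xi h\mid X]\in\mathcal K\}.$$

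This set is closed, and it contains the scores by (A.2). For the converse, note that $\xi=A\,\mathrm{diag}(\varphi'(m))R$ and that the matrix multiplying $R$ has a bounded right inverse. Multiplying $\rho$ by the transpose of that inverse gives a bounded vector $\bar\rho$ with $\mathbb E[\bar\rho\mid G,X]=0$ and $\mathbb E[\xi\bar\rho^\top\mid X]$ equal to the identity.

Given $h\in\mathcal T$, choose bounded mean-zero $h_k\to h$ and $\psi_k$ with $K\psi_k\to-\mathbb E[\xi h\mid X]$. The functions

$$h_k-\bar\rho^\top\{K\psi_k+\mathbb E[\xi h_k\mid X]\}$$

are bounded, have mean zero, satisfy (A.2) with $\psi_k$, and converge to $h$.

*Part 4: proof of (a).* By (A.2) and (A.3), $(S+v^\top\xi)/\mathbb E[D]$ is a gradient of $\theta$ whenever $v$ is balancing. Write $v=v_0+\Omega^{-1}\zeta$. Since $\mathbb E[\xi(S+v_0^\top\xi)\mid X]=0$,

$$\mathbb E[(S+v^\top\xi)^2]=\mathbb E[(S+v_0^\top\xi)^2]+\mathbb E[\zeta^\top\Omega^{-1}\zeta].$$

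Condition (3.2) becomes

$$\mathbb E[\zeta^\top\Omega^{-1}K\psi]=\ell(\psi)-\mathbb E[v_0^\top K\psi]\qquad\text{for all }\psi\in H.\tag{A.4}$$

In the inner product weighted by $\Omega^{-1}$, the solution of least norm is the unique solution $\zeta^*$ in $\mathcal K$. Its squared norm is the supremum in (3.3). Moreover, $\mathbb E[\xi(S+v^{*\top}\xi)\mid X]=\zeta^*\in\mathcal K$. The corresponding gradient therefore lies in $\mathcal T$ and is the EIF. Restricting to $\psi=0$ replaces $\mathcal K$ by $\{0\}$ and gives $V_{\rm known}$.

*Part 5: proof of (b) and (c).* By the Riesz representation theorem, a balancing weight exists if and only if $|\ell(\psi)|\le C\|K\psi\|$ on $H$.

If this fails, there are $\psi_k$ with $\ell(\psi_k)=1$ and $\|K\psi_k\|\to0$. The scores $h_k=-\bar\rho^\top K\psi_k$ tend to zero in $L^2$, while (A.3) gives $\mathbb E[D]\dot\theta_k\to-1$. By the convolution theorem (van der Vaart, 1998, Theorem 8.8), the limit law of a regular estimator has $N(0,\dot\theta_k^2/\|h_k\|^2)$ as a convolution factor for every $k$. These variances diverge, so no such probability law exists. This proves (b).

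For (c), $\ell$ vanishes on constants and on $\varphi$. Let $I_0$ contain the supports of the target densities. The Cauchy–Schwarz inequality and Lemma A.2(b) give

$$|\ell(\psi)|\le C\inf_{a,b}\|\psi-a-b\varphi\|_{L^2(I_0)}\le C\|K\psi\|.\qquad∎$$

**Proof of Theorem 4.1.** Expectations and $L^q$ norms refer to a new observation, with all estimates held fixed. Each $\psi\in H$ has a derivative that is Lipschitz on $\mathbb R$ with constant $C\|\psi\|_H$. The error $\Delta$ is bounded, and $\mathbb E[\widehat R\mid X]=m-\widehat m+O(\Delta^2)$. Taylor expansion therefore gives, uniformly in $\psi\in H$ and $f\in\Phi$,

$$\mathbb E[Z(\psi)\mid X]=K\psi+O(\Delta^2\|\psi\|_H),\qquad \mathbb E[N(f)\mid X]=\sum_{t\ge g}\omega_{gt}p_g(m_{gt}-\mu_{gt}^f)+O(\Delta^2).\tag{A.5}$$

Put $U(f)=N(f)+\widehat v^\top Z(f)-\theta D$, so that $\widehat\theta(f)-\theta=\mathbb E_4[U(f)]/\mathbb E_4[D]$.

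*Part 1: the true link is retained.* Let $k=\lceil n^{1/8}\rceil$. The set $\Phi-\Phi$ is bounded in $C^9(J)$. By Jackson's theorem, each of its elements is uniformly within $Ck^{-9}$ of a polynomial of degree less than $k$. Let $\{a_j\}$ be an $\mathbb E_2$-orthonormal basis of the image of these polynomials under $\widehat K$. Maximizing the quadratic objective over this space gives

$$Q(\varphi)\le\tfrac12\sum_j\big(\mathbb E_2[a_j^\top Z(\varphi)]\big)^2+O_p(k^{-9}).$$

Condition on sample 1 and on the covariates of sample 2. Each of the at most $k$ averages has variance at most $C/n_1$. By (A.5) and Bessel's inequality, their squared means sum to at most $C\,\mathbb E_2[\Delta^4]$. Hence

$$Q(\varphi)=O_p(k/n_1+n^{-4\beta}+k^{-9})=o_p(n^{-3/4}).$$

Since $Q\ge0$, we have $\varphi\in\widehat\Phi$ with probability tending to one.

*Part 2: proof of (a).* Condition on the three auxiliary samples, and write $U=U(\varphi)$. Given $G=g$ and $X$, $U$ is affine in $Y$. The coefficient of $Y_t$ is $\omega_{gt}$ if $t\ge g$. If $t<g$, it is $\varphi'(\widehat m_{gt})\{(A^\top\widehat v)_{gt}+O(1)\}/\widehat p_g$. Since $A^\top$ is injective, Assumption REG gives

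$$\mathrm{Var}(U)\ge c(1+\|\widehat v\|^2).$$

By (A.5) and the bound $|\widehat v|\le n^{1/3}$,

$$|\mathbb E[U]|\le C(1+\|\widehat v\|)\|\Delta\|_4^2,\qquad \mathbb E[U^4]\le Cn^{2/3}(1+\|\widehat v\|^2).$$

Thus $\sqrt n\,\mathbb E[U]/\sqrt{\mathrm{Var}(U)}=o_p(1)$ and $\mathbb E[U^4]/\{n\mathrm{Var}(U)^2\}\to0$. Lyapunov's theorem applies to $\mathbb E_4[U]$, and Chebyshev's inequality gives $\mathbb E_4[U^2]/\mathrm{Var}(U)\to1$ in probability. It follows that $\sqrt{n_4}\{\widehat\theta(\varphi)-\theta\}/\widehat\sigma(\varphi)$ is asymptotically standard normal. With Part 1 this proves coverage. All bounds depend only on the constants in the assumptions, which gives uniformity.

*Part 3: uniform approximations.* Assume from now on the conditions of (b). Decrease $\beta$ if necessary so that $1/4<\beta\le3\kappa/8$, and let $B=n^{-\beta}+\Delta$. Then $\|B\|_4^2\sqrt{\log n}=o_p(n^{-1/2})$. On $H_0$, define two Hilbert norms:

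$$\|\psi\|_\sharp^2=n^{3/4}\|K\psi\|^2+\|\psi\|_H^2,\qquad \|\psi\|_*^2=\|K\psi\|^2+n^{-1}\|\psi\|_H^2 .$$

They satisfy $\|\psi\|_\sharp\le\sqrt n\|\psi\|_*$. Lemma A.2(a) gives $\|\psi\|_{C^1(I)}\le Cn^{-\beta}\|\psi\|_\sharp$. Hence, for $y\in I$ and $|\widehat y-y|\le CB$,

$$|\psi(\widehat y)|+|\psi'(\widehat y)|\le CB\|\psi\|_\sharp,\qquad|\psi(\widehat y)-\psi(y)|\le CB^2\|\psi\|_\sharp.\tag{A.6}$$

Only cells in blocks enter $A$, so

$$|\widehat K\psi|\le CB\|\psi\|_\sharp,\qquad |Z(\psi)|\le CB(1+|Y|)\|\psi\|_\sharp,\qquad \|\widehat K\psi-K\psi\|=o_p(1)\|\psi\|_*.$$

Let $\Theta(X)$ be a uniformly bounded matrix function that is independent of sample $j\in\{2,3\}$. Then, uniformly in $\eta,\psi\in H_0$,

$$\mathbb E_j[(\widehat K\eta)^\top\Theta Z(\psi)]=\mathbb E[(\widehat K\eta)^\top\Theta K\psi]+o_p(n^{-1/2})\|\eta\|_*\|\psi\|_\sharp.\tag{A.7}$$

To see this, note that each observation contributes a bilinear form of bounded rank. Its Hilbert–Schmidt norm relative to $\|\cdot\|_\sharp$ is at most $CB^2(1+|Y|)$. By the variance formula for averages in a Hilbert space, the sampling error is at most $O_p(\|B\|_4^2/\sqrt{n_1})\|\eta\|_\sharp\|\psi\|_\sharp$. By (A.5), the bias is at most $C\|\widehat K\eta\|\|B\|_4^2\|\psi\|_\sharp$. Both are of the stated order. In particular,

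$$\mathbb E_j[(\widehat K\eta)^\top\Theta Z(\psi)]=\mathbb E[(K\eta)^\top\Theta K\psi]+o_p(1)\|\eta\|_*\|\psi\|_*.\tag{A.8}$$

By (A.6), the same argument applies with $\widehat K\psi$ in place of $Z(\psi)$.

*Part 4: every retained link is close to the truth.* Let $f\in\widehat\Phi$ and $\psi=f-\varphi$. Take $\eta=\psi$ in $Q(f)$ and $\eta=-\psi/2$ in $Q(\varphi)$. Both choices are allowed because $\Phi-\Phi$ is convex and symmetric. The terms involving $Z(\varphi)$ cancel, and (A.8) gives

$$Q(f)+2Q(\varphi)\ge\mathbb E_2[(\widehat K\psi)^\top Z(\psi)]-\tfrac34\mathbb E_2[|\widehat K\psi|^2]=\tfrac14\|K\psi\|^2+o_p(1)\|\psi\|_*^2 .$$

The left side is at most $n^{-3/4}+3Q(\varphi)$, and $\|\psi\|_H\le2\Gamma$. So, with probability tending to one,

$$\sup_{f\in\widehat\Phi}\|f-\varphi\|_\sharp\le C.\tag{A.9}$$

We work on this event. Where $\omega_{gt}>0$, the target means lie in $I$, so $f(\mu_{gt}^f)-f(\mu_{gt})=L_{gt}\psi=O(n^{-\beta})$. Therefore

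$$\mu_{gt}^f-\mu_{gt}=\frac{L_{gt}\psi}{\varphi'(\mu_{gt})}+O(n^{-2\beta}),\qquad|\widehat\mu_{gt}^f-\mu_{gt}|+|f'(\widehat\mu_{gt}^f)-\varphi'(\mu_{gt})|\le CB.\tag{A.10}$$

*Part 5: the estimated weights converge and balance.* The functions $\widehat\Omega$, $\widehat\Omega^{-1}$ and $\widehat v_0$ are uniformly bounded and do not depend on sample 3. By (A.6), (A.10) and consistency of $\widehat\Sigma_g$, they are consistent in $L^2$. Uniformly in $\psi\in H_0$,

$$\mathbb E_3[\widehat v_0^\top Z(\psi)]=\mathbb E[\widehat v_0^\top K\psi]+o_p(n^{-1/2})\|\psi\|_\sharp,\qquad\widehat\ell(\psi)=\ell(\psi)+o_p(n^{-1/2})\|\psi\|_\sharp.\tag{A.11}$$

Indeed, each summand is a linear form of norm at most $CB(1+|Y|)$, so the sampling errors have norm $O_p(\|B\|/\sqrt{n_1})$. By (A.5), (A.6) and (A.10), the biases have norm $O(\|B\|^2)$.

Equation (4.1) reads $\mathfrak a(\widehat\eta,\psi)=\mathfrak r(\psi)$, where

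$$\mathfrak a(\eta,\psi)=\mathbb E_3[(\widehat K\eta)^\top\widehat\Omega^{-1}Z(\psi)]+n^{-1}\langle\eta,\psi\rangle_H,\qquad\mathfrak r(\psi)=\widehat\ell(\psi)-\mathbb E_3[\widehat v_0^\top Z(\psi)].$$

By (A.8), with probability tending to one, $\mathfrak a$ is bounded and $\mathfrak a(\eta,\eta)\ge c\|\eta\|_*^2$. The Lax–Milgram theorem then gives a unique solution. By (A.4), (A.8) and (A.11), for any fixed $\eta_0\in H_0$,

$$\mathfrak a(\widehat\eta-\eta_0,\psi)=\mathbb E[(\zeta^*-K\eta_0)^\top\Omega^{-1}K\psi]+o_p(1)\|\psi\|_*.$$

Taking $\psi=\widehat\eta-\eta_0$ yields $\|\widehat\eta-\eta_0\|_*\le C\|\zeta^*-K\eta_0\|+o_p(1)$.

Since $K$ vanishes on constants and on $\varphi$, we have $K(H_0)=K(H)$. Thus $\|\zeta^*-K\eta_0\|$ can be made arbitrarily small. We conclude that

$$\|K\widehat\eta-\zeta^*\|=o_p(1),\qquad\|\widehat\eta\|_H=o_p(\sqrt n),\qquad\|\widetilde v-v^*\|=o_p(1).$$

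Projection onto a ball is 1-Lipschitz and $v^*\in L^2$, so also $\|\widehat v-v^*\|=o_p(1)$.

Next, substitute (A.7) and (A.11) into (4.1). The penalty term is at most $n^{-1}\|\widehat\eta\|_H\|\psi\|_\sharp$, so $\mathbb E[\widetilde v^\top K\psi]-\ell(\psi)=o_p(n^{-1/2})\|\psi\|_\sharp$. Truncation changes the left side by at most $Cn^{-1/3}\|\widetilde v\|^2n^{-\beta}\|\psi\|_\sharp$. Hence

$$\mathbb E[\widehat v^\top K\psi]-\ell(\psi)=o_p(n^{-1/2})\|\psi\|_\sharp\qquad\text{uniformly in }\psi\in H_0.\tag{A.12}$$

*Part 6: proof of (b).* By (A.5), (A.9), (A.10) and (A.12), uniformly in $f\in\widehat\Phi$,

$$\mathbb E[U(f)]=\mathbb E[\widehat v^\top K(f-\varphi)]-\ell(f-\varphi)+o_p(n^{-1/2})=o_p(n^{-1/2}).$$

Let $U^*=S+v^{*\top}\xi$. By (A.6) and (A.10), the class $\mathcal F=\{U(f)-U^*:f\in\widehat\Phi\}$ has envelope

$$F=C(1+|Y|)\{|\widehat v-v^*|+(1+|v^*|)B\}.$$

Here $\|F\|=o_p(1)$, because $B$ is bounded, $\|B\|=o_p(1)$ and $v^*\in L^2$.

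The map $f\mapsto U(f)$ is Lipschitz in the $C^1(J)$ norm, with constant $C(1+|Y|)(1+|\widehat v|)$. The derivatives of members of $\Phi$ are uniformly Lipschitz, so $\Phi$ has $C^1$ metric entropy at most $C/\epsilon$ at radius $\epsilon$. The $L^2$ bracketing numbers of $\mathcal F$ thus satisfy $\log N_{[\,]}(\epsilon)\le C(1+\|\widehat v\|)/\epsilon$. Conditionally on the auxiliary samples, the bracketing maximal inequality (van der Vaart, 1998, Corollary 19.35) bounds the mean of $\sup_{\mathcal F}\sqrt{n_4}\,|\mathbb E_4-\mathbb E|$ by

$$C\int_0^{\|F\|}\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon=o_p(1).$$

It follows that

$$\sup_{f\in\widehat\Phi}\big|\widehat\theta(f)-\theta-\mathbb E_4[\mathbb{EIF}]\big|=o_p(n^{-1/2}).$$

Since $\mathbb E_4[F^2]=o_p(1)$, we also have $\sup_{f\in\widehat\Phi}|\widehat\sigma^2(f)-V_{\rm eff}|=o_p(1)$. Finally, $n_4/n\to1$, so the averages of $\mathbb{EIF}$ over the main sample and the full sample differ by $o_p(n^{-1/2})$. All claims in (b) follow. ∎
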